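# On the Sample Threshold for a Benign Landscape in Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis and projection pursuit look for non-Gaussian directions by locally maximizing the kurtosis. With infinite data, every local maximum is a true source. How many samples are needed before the empirical objective has the same property? When some directions are Gaussian, the population objective is flat along them, and uniform convergence cannot answer this question.

We determine the threshold on the exponential scale. For $k$ sources in $d$ dimensions, it is $(9/e^2)^{(1+o(1))d/k}$, up to a factor polynomial in $d$. Hence the threshold is polynomial if and only if $k=\Omega(d/\log d)$. For a single source, spurious local maxima survive until about $1.218^d$ samples. The upper bound adapts the Kac-Rice analysis that Ge and Ma developed for tensor decomposition. The matching lower bound is a second moment argument over the local maxima of the sampling noise.

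## 1 Introduction

A common justification for local search in machine learning is that the objective has no spurious local optima. This is usually proved for the population objective and then transferred to the sample. The transfer is well understood when the population critical points are non-degenerate [MBM18]. In many problems, however, the population objective is flat to high order at uninformative parameters. There the sampling noise shapes the landscape, however small that noise is.

We study this effect in independent component analysis (ICA). We observe $n$ independent copies $y_1,\dots,y_n$ of
$$y=A\binom{s}{g}\in\mathbb R^d,\qquad s\in\mathbb R^k,\quad g\sim N(0,I_m),\quad m=d-k,$$
where $A$ is an unknown invertible matrix. The coordinates of $s$ are the *sources*. They are independent of each other and of $g$. They have mean zero, variance one, sub-Gaussian norm at most $K$, and excess kurtosis $\kappa_j=\mathbb E s_j^4-3\ge\kappa>0$. We treat $K$ and $\kappa$ as constants. The case $k=d$ is square ICA, and $k\ll d$ is the setting of projection pursuit and non-Gaussian component analysis [BKS+06].

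The classical objective, which underlies the FastICA algorithm [HO97], is the sample kurtosis:
$$\max_{\|x\|=1}\ f(x)=\frac{\frac1n\sum_i\langle x,y_i\rangle^4}{\big(\frac1n\sum_i\langle x,y_i\rangle^2\big)^2}-3 .$$
Since $f$ is scale invariant, a linear change of variables lets us assume $A=I$. The true components are then $\pm e_1,\dots,\pm e_k$. We call a local maximum *spurious* if it is farther than $1/2$ from all of them.

The population objective has exactly these $2k$ local maxima [DL95]. Small samples are known to create additional maxima that point at individual observations [HSV99]. We ask when all additional maxima are gone. For $k<d$ we know of no earlier sample bound that guarantees this. The obstacle is that every direction in the Gaussian subspace is a population critical point with zero Hessian.

**Main results.** The answer is governed by the constant
$$\beta=9/e^2\approx1.218 .$$

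**Theorem 1.1.** *Fix $\zeta\in(0,1)$. There are constants $C,c>0$ such that the following holds for all large $d$ and all $1\le k\le d$.*

1. *If $n\ge C d^3\beta^{(1+\zeta)d/k}$, then with probability at least $1-e^{-cd}$ the function $f$ has exactly $2k$ local maxima, one within $O(\sqrt{d/n})$ of each true component.*
2. *If $d^{20}\le n\le\beta^{(1-\zeta)d/k}$, then with probability $1-o(1)$ the function $f$ has at least $e^{cd}$ strict spurious local maxima.*

Let $n_*$ be the smallest number such that, for every $n\ge n_*$, the function $f$ has exactly $2k$ local maxima with probability at least $1/2$.

**Corollary 1.2.** *Uniformly in $1\le k\le d$,*
$$\log n_*=(1+o(1))\,\frac dk\log\beta+O(\log d).$$
*In particular, $n_*$ is polynomial in $d$ if and only if $k=\Omega(d/\log d)$. If $k=o(d/\log d)$, then $n_*=\beta^{(1+o(1))d/k}$.*

For example, $O(d^3)$ samples suffice even when 99% of the directions are Gaussian, whereas a bounded number of sources requires exponentially many. We do not determine the polynomial factor in $n_*$. In particular, we do not prove that $d^3$ is necessary when $k$ is proportional to $d$.

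The thresholds previously studied for this problem concern algorithms, and they are polynomial. About $d^2$ samples suffice for suitable efficient methods [AY25, DH24], while FastICA and plain stochastic gradient ascent need higher powers of $d$ to find a single source [RBG25]. Theorem 1.1 is not an algorithmic lower bound. It shows that with few sources, the landscape becomes benign only long after recovery becomes easy.

The closest landscape results are for the Gaussian spiked tensor model at constant signal strength [BMMN19, RBBC19]. They find exponentially many uninformative maxima, in a band that narrows as the signal grows. We determine when that band becomes empty, and we work with the non-Gaussian empirical objective. Recent Kac-Rice analyses of empirical risks [MS26, MBB26] take $n$ proportional to $d$. Failures of the population-to-sample transfer for nonsmooth losses are studied in [WDJ26].

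**Our techniques.** The upper bound builds on Ge and Ma [GM17]. They exclude local maxima of $\sum_i\langle a_i,x\rangle^4$ from a region by showing that the Kac-Rice expectation of their number is far below one. They make this expectation tractable by conditioning on the projections $\langle a_i,x\rangle$, and they treat the neighborhoods of the true components separately.

We apply this plan on the Gaussian subspace, with two changes. First, we count approximate maxima, a device also used for spin glasses in [HS23]. This removes any need for the sources to have densities. Second, their bound of the determinant by the trace loses a factor exponential in $d$. We use the whole spectrum instead, which gives the exact constant $\beta$.

For the lower bound, Subag's theorem [Sub17] supplies many local maxima of the noise. We show that the predicted fraction of them survives the addition of the signal.

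**Organization.** Section 2 contains preliminaries, and Section 3 reduces Theorem 1.1 to three statements. We prove these in Sections 4, 5 and 6. Two concentration lemmas are proved in the appendix.

## 2 Notations and Preliminaries

Constants in $O(\cdot)$, $\lesssim$, $C$ and $c$ depend only on $K$ and $\kappa$, unless we indicate otherwise. The dimension $d$ is always sufficiently large. We write
$$\epsilon=\sqrt{d/n},\qquad \delta=\sqrt{k\epsilon},\qquad p=(d^3/n)^{1/4},$$
so that $\sqrt d\,\delta=\sqrt k\,p$ and $\delta\le p$.

The Hermite polynomials are $\mathrm{He}_2(t)=t^2-1$, $\mathrm{He}_3(t)=t^3-3t$ and $\mathrm{He}_4(t)=t^4-6t^2+3$. Let $\sigma$ be the semicircle law on $[-2,2]$, and let $\Omega(x)=\int\log(x-t)\,\sigma(dt)$ for $x\ge2$. Then $\Omega(2)=1/2$ and $0<\Omega'\le1$. For a symmetric matrix $W$, let $\mathrm{Kol}(W)$ be the Kolmogorov distance between $\sigma$ and the empirical spectral distribution of $W/\sqrt{12}$.

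### 2.1 Gradient and Hessian on the sphere

For a homogeneous polynomial $\Phi$, let $\|\Phi\|=\max_{\|x\|=1}|\Phi(x)|$. If the degree is bounded, all derivatives of $\Phi$ on the unit ball have operator norm $O(\|\Phi\|)$. For a quartic form,
$$\operatorname{grad}\Phi(x)=\nabla\Phi(x)-4\Phi(x)x,\qquad \operatorname{Hess}\Phi(x)=\big(\nabla^2\Phi(x)-4\Phi(x)I\big)\big|_{x^\perp}.$$
Hence $\operatorname{grad}\Phi$ and the ordered eigenvalues of $\operatorname{Hess}\Phi$ are $O(\|\Phi\|)$-Lipschitz on the sphere. Concavity along geodesics gives the following standard fact.

**Claim 2.1.** *Suppose $\operatorname{Hess}\phi\preceq-\gamma I$ on the geodesic ball of radius $r<1$ around $x_0$, and $\|\operatorname{grad}\phi(x_0)\|<\gamma r/2$. Then $\phi$ has exactly one critical point in the ball. It is a strict local maximum within $\|\operatorname{grad}\phi(x_0)\|/\gamma$ of $x_0$.*

### 2.2 The Kac-Rice formula and the spherical spin glass

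For a smooth non-degenerate Gaussian function $\phi$ on the sphere, the Kac-Rice formula [AW09, Theorem 6.4] gives the expected number of critical points $u$ at which an event $\mathcal A_u$ occurs:
$$\int \mathbb E\big[\,|\det\operatorname{Hess}\phi(u)|\,\mathbf 1(\mathcal A_u)\ \big|\ \operatorname{grad}\phi(u)=0\big]\ p_{\operatorname{grad}\phi(u)}(0)\,du .$$
Here $p_{\operatorname{grad}\phi(u)}$ is the density of the gradient. We use this formula in Section 5, and a smoothed version, derived directly, in Section 4.

For $E\ge\sqrt3$, define
$$\Theta(E)=\tfrac12+\tfrac12\log3-\tfrac12E^2+\Omega(2E/\sqrt3).$$
Then $\Theta(\sqrt3)=\frac14\log\beta$ and $\Theta'\le-1/\sqrt3$.

**Theorem 2.2** ([ABČ13]; [Sub17, Theorem 1]). *Let $\tilde H$ be the centered Gaussian function on $S^{m-1}$ with covariance $\langle u,u'\rangle^4/m$. Fix $E>\sqrt3$ with $\Theta(E)>0$, and let $N$ be the number of critical points with $\tilde H>E$. As $m\to\infty$, we have $\mathbb EN=e^{m\Theta(E)+o(m)}$ and $N/\mathbb EN\to1$ in probability.*

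### 2.3 Signal and noise

Write $x=(z,u)\in\mathbb R^k\times\mathbb R^m$ and $y_i=(s_i,g_i)$. Define the forms
$$F(x)=\frac1n\sum_i\Big(\langle x,y_i\rangle^4-6\|x\|^2\langle x,y_i\rangle^2+3\|x\|^4\Big),\qquad D(x)=\frac1n\sum_i\langle x,y_i\rangle^2-\|x\|^2 .$$
On the sphere, $f=(F-3D^2)/(1+D)^2$. The *signal* is $P=\mathbb EF=\sum_j\kappa_jz_j^4$, and the *noise* is $R=F-P$.

We call the set of unit vectors with $z=0$ the *equator*, and identify it with $S^{m-1}$. For $u$ on the equator, put $\alpha_i=\langle u,g_i\rangle$ and
$$H(u)=\frac1{\sqrt{24nm}}\sum_i\mathrm{He}_4(\alpha_i),\qquad h(u)=\frac1{\sqrt{6n}}\sum_i\mathrm{He}_3(\alpha_i)\,s_i\in\mathbb R^k .$$
These are the normalized value and transverse gradient of the noise. With $\tau=\sqrt{24m/n}$,
$$R(0,u)=\tau H(u),\qquad\nabla_zR(0,u)=4\sqrt{6/n}\;h(u).\tag{2.1}$$

Let $b_i$ be the projection of $g_i$ onto $u^\perp$, and let $B$ be the $n\times(m-1)$ matrix with rows $b_i$. This is a standard Gaussian matrix independent of $\alpha$. Using $t\,\mathrm{He}_3(t)=\mathrm{He}_4(t)+3\mathrm{He}_2(t)$, we get
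$$\operatorname{grad}H(u)=\frac4{\sqrt{24nm}}\sum_i\mathrm{He}_3(\alpha_i)\,b_i,\qquad\operatorname{Hess}H(u)=W-4H(u)I,\tag{2.2}$$
where
$$W=\sum_iw_i(b_ib_i^\top-I),\qquad w_i=\frac{12\,\mathrm{He}_2(\alpha_i)}{\sqrt{24nm}} .$$

## 3 Proof Overview

We first give the intuition for the threshold. The noise has about $\beta^{m/4}$ local maxima on the equator, with curvature of order $\epsilon$. The signal bends upward in the direction $e_j$ with curvature of order $z_j^2$, so a maximum survives only if $|z_j|\lesssim\sqrt\epsilon$ for every source $j$. The noise typically displaces $z_j$ by $1/\sqrt d$, so each of these $k$ conditions has probability about $\sqrt{d\epsilon}=p$. We therefore expect $\beta^{m/4}p^k$ spurious maxima, a quantity that drops below one at $n\approx d^3\beta^{m/k}$.

**Concentration properties of the sample.** Let $G_0$ be the event that
$$\sup_{\|x\|=1}\Big|\frac1n\sum_i\langle x,y_i\rangle^\ell-\mathbb E\langle x,y\rangle^\ell\Big|\le C\Big(\epsilon+\frac{d^{\ell/2}}n\Big)\quad\text{for }\ell=2,4,6,\tag{3.1}$$
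and that $\max_i\|g_i\|^2\le T:=C(d+\log n)$.

**Lemma 3.1.** *If $C$ is large enough, then $\Pr[G_0]\ge1-e^{-d}$.*

Suppose $n\ge d^3$ and $G_0$ holds. Then $\|R\|,\|D\|\lesssim\epsilon$, and by (2.1) the map $h$ is $O(\sqrt d)$-Lipschitz. Write $f=P+R+\Delta$, where
$$\Delta=(P+R)\big((1+D)^{-2}-1\big)-3D^2(1+D)^{-2}.$$
Since $P$ and its first two derivatives are $O(\|z\|^2)$,
$$\|\operatorname{grad}\Delta(x)\|+\|\operatorname{Hess}\Delta(x)\|\lesssim\epsilon\,(\|z\|^2+\epsilon).\tag{3.2}$$

**Local analysis.** Away from the equator the signal dominates, and the optimality conditions can be analyzed directly.

**Theorem 3.2.** *Suppose $n\ge d^3$ and $G_0$ holds. Then $f$ has exactly one local maximum within $O(\epsilon)$ of each true component. Every other local maximum satisfies $\max_jz_j^2\lesssim\epsilon$, and so is spurious.*

**Global analysis.** Near the equator we count. Let $M(r)$ be the largest number of spurious local maxima that are pairwise at least $r$ apart. It is zero exactly when there are no spurious maxima.

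**Theorem 3.3.** *For every $\eta>0$ there is a constant $C_\eta$ such that the following holds for $n\ge C_\eta d^3$. If $k\le2d/3$, then*
$$\mathbb E\big[M(C_\eta\delta)\,\mathbf 1(G_0)\big]\le e^{\eta d}\,\beta^{m/4}\,(C_\eta d^3/n)^{k/4}.$$
*If $k>2d/3$, the probability that $G_0$ holds and a spurious maximum exists is at most $e^{-d}$.*

**Theorem 3.4.** *Fix $\zeta,\eta>0$, and let $d^{20}\le n\le\beta^{(1-\zeta)d/k}$. There is a constant $c=c(\zeta,\eta)>0$ such that, with probability $1-o(1)$,*
$$M(c)\ge e^{-\eta d}\,\beta^{d/4}\,n^{-k/4}.$$
*The maxima counted can be taken to be strict.*

For $k=o(d/\log d)$ the two bounds match. In the range of Theorem 3.4 they give $M(1/d)=(\beta^d/n^k)^{1/4}e^{o(d)}$ with probability $1-o(1)$.

**Proof of Theorem 1.1 and Corollary 1.2.** Take $\eta=\frac\zeta8\log\beta$ and $C=C_\eta$. Under the assumption of part 1, the expectation in Theorem 3.3 is at most $\beta^{-\zeta d/8}$. Part 1 then follows from Markov's inequality, Lemma 3.1 and Theorem 3.2. Under the assumption of part 2, the bound in Theorem 3.4 is at least $\beta^{\zeta d/8}$.

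Part 1 gives the upper bound in the corollary. Part 2 gives the lower bound when $\beta^{(1-\zeta)d/k}\ge d^{20}$. Otherwise $d/k=O(\log d)$, and the lower bound is trivial. ∎

## 4 Excluding Spurious Maxima with the Kac-Rice Formula

In this section we prove Theorem 3.3. Fix a small $\eta>0$. By taking $C_\eta$ large, we may assume that $p$ and $\delta$ are as small as we like in terms of $\eta$. It suffices to prove the bound with $e^{O(\eta d)}$ in place of $e^{\eta d}$.

### 4.1 Reduction to the equator

**Lemma 4.1.** *On $G_0$, every spurious local maximum lies within $O(\delta)$ of a point $u_0$ of the equator with $\|h(u_0)\|\lesssim p\sqrt k$. If $k\le2d/3$, then also*
$$\|\operatorname{grad}H(u_0)\|\le C\delta,\qquad\operatorname{Hess}H(u_0)\preceq C\delta I .$$

*Proof.* Let $x=(z,u)$ be spurious. By Theorem 3.2, $\max_jz_j^2\lesssim\epsilon$, so $\|z\|\lesssim\delta$. In particular $u\ne0$, and there are no spurious maxima if $m=0$.

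The bounds on $z$ give $\|\operatorname{grad}P(x)\|\lesssim\epsilon\delta$ and $\operatorname{Hess}P(x)\succeq-4P(x)I\succeq-C\epsilon\delta^2I$. The optimality conditions for $f$ and (3.2) now yield
$$\|\operatorname{grad}R(x)\|\lesssim\epsilon\delta,\qquad\operatorname{Hess}R(x)\preceq C\epsilon\delta I .$$
The point $u_0=u/\|u\|$ is within $O(\delta)$ of $x$, and $\|R\|\lesssim\epsilon$. So the same bounds hold at $u_0$, with larger constants. Finally apply (2.1), noting that $\tau\asymp\epsilon$ when $k\le2d/3$. ∎

Call $u$ *regular* if its vector $\alpha$ satisfies $\max_i\alpha_i^2\le T$ and
$$\Big|\sum_i\frac{\mathrm{He}_3(\alpha_i)^2}{6n}-1\Big|\le\eta,\qquad\Big|\sum_i\frac{\mathrm{He}_2(\alpha_i)^2}{2n}-1\Big|\le C\epsilon,\qquad\sum_i|\mathrm{He}_2(\alpha_i)|^3\le Cn .$$
On $G_0$, every $u$ is regular by (3.1).

**Lemma 4.2.** *Condition on $g_1,\dots,g_n$. If $u$ is regular and $t\ge p$, then $\Pr[\|h(u)\|\le t\sqrt k]\le(Ct)^k$.*

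*Proof.* The coordinates $h_j(u)$ are conditionally independent, with variance in $[1/2,2]$. The Berry-Esseen error for each is $O(T^{3/2}/\sqrt n)=O(p)$. Thus $\Pr[|h_j|\le t']\lesssim t'$ for all $t'\ge p$, which gives $\mathbb Ee^{-h_j^2/t^2}\lesssim t$. Apply Markov's inequality to $e^{-\|h\|^2/t^2}$. ∎

This already settles the case $k>2d/3$, where $\delta\asymp p$. Take a $\delta$-net of the equator of size at most $(3/\delta)^m$. On $G_0$, a spurious maximum forces $\|h\|\lesssim p\sqrt k$ at some net point. This has probability at most $C^dp^{k-m}\le C^dp^{d/3}\le e^{-d}$.

From now on assume $k\le2d/3$, so that $m\ge d/3$.

### 4.2 A smoothed Kac-Rice count

On $G_0$ we have $\|H\|\lesssim1$. Hence $|H(u)|\le L$ and $\|\operatorname{Hess}H(u)\|\le L$ for all $u$, for some constant $L$. Let $\delta_1=C\delta$ be the bound in Lemma 4.1, and set
$$r=4\delta_1/\eta,\qquad t=C'p/\eta^2,$$
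where $C'$ is a large constant. Let $\mathcal E_u$ be the event that $u$ is regular, $|H(u)|\le L$, and $-LI\preceq\operatorname{Hess}H(u)\preceq2\eta I$. Let $V_r$ be the volume of a ball of radius $r$ in $\mathbb R^{m-1}$. Define
$$\mathcal N=\frac1{V_r}\int_{S^{m-1}}\det\big(2\eta I-\operatorname{Hess}H(u)\big)\,\mathbf 1(\mathcal E_u)\,\mathbf 1\big(\|\operatorname{grad}H(u)\|\le r\big)\,\mathbf 1\big(\|h(u)\|\le t\sqrt k\big)\,du .$$

**Lemma 4.3.** *On $G_0$, we have $M(C_\eta\delta)\le e^{O(\eta m)}\mathcal N$.*

*Proof.* Take a spurious maximum and the point $u_0$ from Lemma 4.1. Put $\Gamma=\eta I-\operatorname{Hess}H(u_0)$. Since $\delta_1\le\eta/2$, we have $\Gamma\succeq\frac\eta2I$, and $\|\operatorname{Hess}H(u_0)v\|\le\|\Gamma v\|$ for every $v\perp u_0$.

Consider the ellipsoid $\{v\perp u_0:\|\Gamma v\|\le(1-\eta)r\}$. Its volume is $(1-\eta)^{m-1}V_r/\det\Gamma$, and its points satisfy $\|v\|\le2r/\eta$. For such a $v$, let $u=(u_0+v)/\|u_0+v\|$. Taylor expansion gives
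$$\operatorname{grad}H(u)=\operatorname{grad}H(u_0)+\operatorname{Hess}H(u_0)v-\langle\operatorname{grad}H(u_0),v\rangle u_0+O(\|v\|^2).$$
Therefore, for small $\delta$,
$$\|\operatorname{grad}H(u)\|\le2\delta_1+(1-\eta)r+O(r^2/\eta^2)\le r .$$

Between $u_0$ and $u$, the eigenvalues of the Hessian move by $O(\|v\|)\le\eta$. So $\mathcal E_u$ holds, and $\det(2\eta I-\operatorname{Hess}H(u))\ge\det\Gamma$. Moreover, $\|h(u)\|\le C\sqrt d\,(\delta+\|v\|)\le t\sqrt k$.

The map $v\mapsto u$ has Jacobian $(1+\|v\|^2)^{-m/2}\ge e^{-\eta m}$. Hence the image of the ellipsoid contributes at least $e^{-O(\eta m)}$ to $\mathcal N$. This image lies within $O(\delta/\eta^2)$ of the spurious maximum, so maxima that are $C_\eta\delta$ apart have disjoint images. ∎

### 4.3 Estimating the count

We need the spectrum of $W$ to be typical outside an event of superexponentially small probability. The next lemma is proved in the appendix.

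**Lemma 4.4.** *For every fixed $\omega>0$, uniformly over regular $\alpha$,*
$$\Pr[\mathrm{Kol}(W)>\omega\mid\alpha]\le e^{-c_\omega m^{3/2}}.$$

When the spectrum is typical, the determinant is bounded by a function of $\alpha$ alone.

**Lemma 4.5.** *If $\omega$ is small in terms of $\eta$, then on $\mathcal E_u\cap\{\mathrm{Kol}(W)\le3\omega\}$,*
$$\det\big(2\eta I-\operatorname{Hess}H(u)\big)\le(12e)^{m/2}\exp\big(\sqrt3\,mH(u)-3m+O(\eta m)\big).$$

*Proof.* By (2.2), the matrix equals $\sqrt{12}\,(\lambda I-W/\sqrt{12})$, where $\lambda=(4H+2\eta)/\sqrt{12}$. It is positive semidefinite, so $\sigma((\lambda,\infty))\le3\omega$. For small $\omega$ this gives $\lambda\ge2-\eta$, and hence $H\ge\sqrt3-O(\eta)$.

On $\mathcal E_u$ the spectrum of $W$ lies in a fixed bounded interval. On that interval the function $x\mapsto\log\max(\lambda+2\eta-x,\eta)$ has total variation $O(\log(1/\eta))$. So for small $\omega$,
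$$\frac1{m-1}\log\det\Big(\lambda I-\frac W{\sqrt{12}}\Big)\le\Omega(\lambda+2\eta)+\eta\le\frac12+\frac2{\sqrt3}(H-\sqrt3)+O(\eta).$$
Since $H-\sqrt3\ge-O(\eta)$, we may increase the coefficient $2/\sqrt3$ to $\sqrt3$ at a cost of $O(\eta)$. ∎

The variable $H$ has no finite positive exponential moments. This is the heavy-tail difficulty that also arises in [GM17]. For $n\ge C_\eta d^3$, the truncation at $T$ removes it.

**Lemma 4.6.** $\mathbb E\big[e^{\sqrt3mH(u)}\,\mathbf 1(\max_i\alpha_i^2\le T)\big]\le e^{3m/2+o(m)}$.

*Proof.* We have $\sqrt3\,mH=\theta\sum_i\mathrm{He}_4(\alpha_i)$ with $\theta=\sqrt{m/(8n)}$. Since $\theta T\le1/4$, the bound $\alpha_i^2\le T$ implies $\theta|\mathrm{He}_4(\alpha_i)|\le\alpha_i^2/4+1$.

Use $e^x\le(1+x+x^2/2)+|x|^3e^{|x|}$. The bracket is nonnegative, so we may drop the truncation on it. As $\mathrm{He}_4(\alpha_i)$ has mean $0$ and variance $24$, each of the $n$ independent factors is at most $1+12\theta^2+O(\theta^3)$. Finally, $12n\theta^2=3m/2$ and $n\theta^3=o(m)$. ∎

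**Proof of Theorem 3.3 for $k\le2d/3$.** Fix $u$. Given the $g_i$, only the last indicator in $\mathcal N$ is random. By Lemma 4.2, integrating over the sources gives a factor $(Ct)^k$.

Next condition on a regular $\alpha$. By (2.2), the gradient is a centered isotropic Gaussian vector whose coordinates have variance at least $4(1-\eta)/m$. Since $\mathrm{Vol}(S^{m-1})=(2\pi e/m)^{m/2}e^{o(m)}$,
$$\mathrm{Vol}(S^{m-1})\cdot\frac{\Pr[\|\operatorname{grad}H(u)\|\le r\mid\alpha]}{V_r}\le(e/4)^{m/2}e^{O(\eta m)}.\tag{4.1}$$

Let $q$ be the unit vector in the direction of $(\mathrm{He}_3(\alpha_i))_i$. The gradient depends on $B$ only through $B^\top q$. Define $W'$ like $W$, with $(I-qq^\top)B$ in place of $B$. Then $W'$ is conditionally independent of the gradient. Also $W-W'$ has rank at most two, so
$$|\mathrm{Kol}(W)-\mathrm{Kol}(W')|\le2/(m-1).$$

By Lemma 4.4, the event $\mathrm{Kol}(W')>2\omega$ has probability at most $e^{-c_\omega m^{3/2}}$. On this event we bound the determinant by $(L+2)^m$. On its complement we use Lemma 4.5. Combining these bounds with (4.1) and Lemma 4.6,
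$$\mathbb E\,\mathcal N\le(Ct)^k(e/4)^{m/2}e^{O(\eta m)}\Big[(12e)^{m/2}e^{-3m+3m/2}+(L+2)^me^{-c_\omega m^{3/2}}\Big]\le(Ct)^k(3/e)^{m/2}e^{O(\eta m)}.$$
Now $(3/e)^{m/2}=\beta^{m/4}$ and $t=C'\eta^{-2}(d^3/n)^{1/4}$. Lemma 4.3 completes the proof. ∎

## 5 Spurious Maxima Below the Threshold

In this section we prove Theorem 3.4. Its assumptions imply $k=O(d/\log d)$, so $k=o(m)$ and $m=(1-o(1))d$. "With high probability" means with probability $1-o(1)$.

### 5.1 Gaussian approximation of the noise

Define
$$Q(u)=\frac1{\sqrt{2n}}\sum_i\mathrm{He}_2(\alpha_i)(s_is_i^\top-I).$$
Extend $H$, $h$ and $Q$ to forms on $\mathbb R^m$ of degrees $4$, $3$ and $2$. Expanding $R$ in powers of $z$ gives $R/\tau=\Phi+\Psi$, where
$$\Phi(z,u)=H(u)+\frac2{\sqrt m}\langle h(u),z\rangle+\sqrt{\frac3m}\;z^\top Q(u)z,\tag{5.1}$$
and every term of $\Psi$ has degree at least three in $z$. On $G_0$ we have $\|\Phi\|,\|\Psi\|\lesssim1$. Indeed, the quartic $a\mapsto R(az,u)$ is bounded by $\|R\|$ on $[-1,1]$, so its coefficients are $O(\|R\|)$.

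**Lemma 5.1.** *The sample can be coupled with independent centered Gaussian forms $\tilde H,\tilde h,\tilde Q$, having the same covariances as $H,h,Q$, so that the corresponding form $\tilde\Phi$ satisfies $\|\Phi-\tilde\Phi\|=o(\sqrt\epsilon)$ with high probability.*

*Proof.* We use the following consequence of [Bon20, Theorem 1]. If $\xi_i\in\mathbb R^J$ are i.i.d. and centered with identity covariance, then the $W_2$ distance from $n^{-1/2}\sum_i\xi_i$ to a standard Gaussian is at most $CJ^{1/4}(\mathbb E\|\xi_1\|^4)^{1/2}/\sqrt n$.

For a multi-index $a$, let $\chi_a=\prod_l\mathrm{He}_{a_l}(g_l)/\sqrt{a_l!}$ be the normalized Hermite product of a single observation $(s,g)$. Let $\xi$ list the following variables:

- $\chi_a$, for $|a|=4$;
- $s_j\chi_a$, for $|a|=3$;
- $s_js_l\chi_a$ with $j<l$, and $(s_j^2-1)\chi_a/\sqrt{2+\kappa_j}$, for $|a|=2$.

These $J\le d^4$ variables are centered and orthonormal, and they have bounded fourth moments. So the $W_2$ distance is $O(d^5/\sqrt n)$, and the coupling error is at most $d^{11/2}/\sqrt n$ with high probability.

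The three groups determine $H$, $h$ and $Q$, respectively, through the identity
$$\frac{\mathrm{He}_\ell(\langle u,g\rangle)}{\sqrt{\ell!}}=\sum_{|a|=\ell}\sqrt{\frac{\ell!}{a!}}\;u^a\chi_a\qquad(\|u\|=1).$$
The coefficient vector here has norm one. Cauchy-Schwarz therefore gives $\|\Phi-\tilde\Phi\|\lesssim d^5/\sqrt n$. For $n\ge d^{20}$, this is $O(d^{-1/4}\sqrt\epsilon)$. ∎

The function $\tilde H$ is the spin glass of Theorem 2.2. The $k$ coordinates of $\tilde h$ are independent, each with covariance $\langle u,u'\rangle^3$.

### 5.2 Most high critical points are stable

At a point $(0,u)$ of the equator, the Hessian on the full sphere is
$$\operatorname{Hess}\tilde\Phi(0,u)=Y(u)-4\tilde H(u)I,$$
where $Y(u)$ is the Euclidean Hessian restricted to the tangent space. By (5.1), $Y(u)$ is a symmetric Gaussian matrix with independent entries. They have variance $12/m$ off the diagonal and $O(1/m)$ on it. Moreover, $Y(u)$, $\tilde H(u)$, $\operatorname{grad}\tilde H(u)$ and $\tilde h(u)$ are independent. To see this, rotate $u$ to a basis vector: the four objects then involve disjoint sets of coefficients.

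Fix a small $\gamma>0$ and put $E=\sqrt3+\gamma/2$. Call $u$ *stable* if $\lambda_{\max}(Y(u))\le4\sqrt3+\gamma$. A stable point with $\tilde H(u)>E$ satisfies $\operatorname{Hess}\tilde\Phi(0,u)\preceq-\gamma I$.

**Lemma 5.2.** *For every $b\in(0,\infty]$, the expected number of unstable critical points of $\tilde H$ with $\tilde H>E$ and $\|\tilde h\|\le b$ is at most*
$$e^{m(\Theta(E)-c_\gamma)}\Pr\big[\|N(0,I_k)\|\le b\big].$$

*Proof.* Let $Y_0$ be the block of $Y$ tangent to the equator, which is a GOE matrix. By the Kac-Rice formula and independence, the expectation equals
$$(e/4)^{m/2}e^{o(m)}\,\Pr\big[\|N(0,I_k)\|\le b\big]\;\mathbb E\big[|\det(Y_0-4\tilde HI)|\,\mathbf 1(\tilde H>E)\,\mathbf 1(\text{unstable})\big].$$
Since $d/m\to1$, we have $\mathbb E\lambda_{\max}(Y)\le4\sqrt3+o(1)$. By Gaussian concentration, a point is unstable with probability at most $e^{-c\gamma^2m}$.

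Condition on $\tilde H>E$, and let $x=2\tilde H/\sqrt3\ge2+\gamma/2$. Sum the function $\log\max(|x-\lambda|,\gamma/2)$ over the eigenvalues $\lambda$ of $Y_0/\sqrt{12}$. The sum is an $O(1/\gamma)$-Lipschitz function of the underlying standard Gaussians. By Wigner's theorem, its mean is at most $m\Omega(x)+o(m)$, uniformly in $x$. Gaussian concentration then gives
$$\mathbb E\big[\det(Y_0-4\tilde HI)^2\mid\tilde H\big]^{1/2}\le12^{m/2}e^{m\Omega(x)+o(m)}.$$
Apply Cauchy-Schwarz, and integrate over $\tilde H\sim N(0,1/m)$. Apart from the probability involving $b$, the resulting bound is $e^{-c\gamma^2m/2+o(m)}\int_E^\infty e^{m\Theta(v)}dv$. The lemma follows because $\Theta'\le-1/\sqrt3$. ∎

### 5.3 Many maxima have a small transverse gradient

The next lemma assumes only that the points are separated, so the values of $\tilde h$ at these points may be strongly correlated. We remove the correlations by an exponential tilt, in the spirit of the measure decompositions of [Eld20].

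**Lemma 5.3.** *Fix $c_0,c_1>0$. Let $U\subset S^{m-1}$ be a deterministic $c_0$-separated set. Suppose $k=o(m)$, $0<t\le1$ and $|U|t^k\ge e^{c_1m}$. Then with high probability, at least $|U|t^ke^{-o(m)}$ points of $U$ satisfy $\|\tilde h(u)\|\le t\sqrt k$.*

*Proof.* Constants in this proof may depend on $c_0$. Put $S=\sqrt{km}$ and $\Lambda=\sqrt{kS}$, so that $k\ll\Lambda\ll S\ll m$. We will use the fact that only $O(1)$ points of $U$ lie within $c_0/4$ of any two-dimensional subspace. This holds because their projections onto it are $c_0/2$-separated.

*Tilting.* Let $v_*$ maximize $\log\sum_{u\in U}e^{\langle u,v\rangle}-\|v\|^2/(2S)$ over $v\in\mathbb R^m$. Let $\nu$ be the probability measure on $U$ with $\nu(u)\propto e^{\langle u,v_*\rangle}$. Its mean is $\bar u=v_*/S$, so $\|v_*\|\le S$ and $\max_u\nu(u)\le e^{2S}/|U|$. Maximality of $v_*$ gives
$$\mathbb E_{u\sim\nu}\,e^{\langle u-\bar u,v\rangle}\le e^{\|v\|^2/(2S)}\quad\text{for all }v.\tag{5.2}$$

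*Conditioning.* Choose a unit vector $v_0$ whose span contains $\bar u$, and let $u_\perp$ be the projection of $u$ onto $v_0^\perp$. The field $\mu(u)=\tilde h(u)-\tilde h(u_\perp)$ is independent of the restriction of $\tilde h$ to $v_0^\perp$, and $\mathbb E\|\mu(u)\|^2\le k$. Let
$$U'=\{u\in U:\ \|u_\perp\|\ge c_0/4,\ \|\mu(u)\|^2\le\Lambda\}.$$
By the subspace fact and Markov's inequality, $\nu(U')\ge1/2$ with high probability. Condition on a field $\mu$ for which this holds.

For $u\in U'$, the vector $X_u=\tilde h(u_\perp)/\|u_\perp\|^3$ is standard Gaussian. The event $\mathcal A_u=\{\|\tilde h(u)\|\le t\sqrt k\}$ says that $X_u$ lies in a certain ball. This ball has radius at least $t\sqrt k$ and is contained in $\{\|x\|^2\le C\Lambda\}$. Hence $\pi_u:=\Pr[\mathcal A_u]\ge t^ke^{-C\Lambda}$.

*Second moment.* Let
$$Z=\sum_{u\in U'}\nu(u)\,\mathbf 1(\mathcal A_u)/\pi_u,$$
so that $\mathbb EZ=\nu(U')\ge1/2$. Fix $u\in U'$, and suppose $u'\in U'$ is farther than $c_0/4$ from $\mathrm{span}(v_0,u)$. Let $q$ be the cosine of the angle between $u_\perp$ and $u'_\perp$. Then $1-q^2\ge c_0^2/16$, and the coordinates of $X_u$ and $X_{u'}$ have correlation $\varrho=q^3$. On the two balls, the ratio of the joint density to the product of the marginals is
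$$(1-\varrho^2)^{-k/2}\exp\Big(\frac{2\varrho\langle x,x'\rangle-\varrho^2(\|x\|^2+\|x'\|^2)}{2(1-\varrho^2)}\Big)\le e^{C\Lambda|q|^3}\le e^{C\Lambda q^2}.$$
Also $|q|\le(4/c_0)\,|\langle u'-\bar u,a\rangle|$, where $a=u_\perp/\|u_\perp\|$. By (5.2),
$$\mathbb E_{u'\sim\nu}\,e^{C\Lambda\langle u'-\bar u,a\rangle^2}\le(1-2C\Lambda/S)^{-1/2}=1+o(1).$$
So these pairs contribute at most $o(1)$ to $\operatorname{Var}Z$.

For each $u$ there are $O(1)$ remaining points $u'$. In total they contribute at most
$$C\,\frac{\max\nu}{\min\pi}\le\frac{Ce^{2S+C\Lambda}}{|U|t^k}=o(1).$$
By Chebyshev's inequality, $Z\ge1/4$ with high probability. Each term of $Z$ is at most $e^{2S+C\Lambda}/(|U|t^k)$, and the lemma follows. ∎

### 5.4 Proof of Theorem 3.4

We may assume $\eta<\frac\zeta4\log\beta$. Choose $\gamma$ so that $\Theta(E)\ge\frac14\log\beta-\eta/2$. Let $U$ be the set of critical points of $\tilde H$ with $\tilde H>E$ and $\operatorname{Hess}\tilde H\preceq-\gamma I$.

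The set $U$ depends only on $\tilde H$, and it contains all stable critical points above level $E$. By Theorem 2.2 and Lemma 5.2 with $b=\infty$, we have $|U|\ge e^{m\Theta(E)-o(m)}$ with high probability. Also $\|\tilde H\|\lesssim1$ with high probability. Claim 2.1 then shows that $U$ is $c_0$-separated for some $c_0=c_0(\gamma)>0$.

Condition on $\tilde H$ and apply Lemma 5.3 with $t=n^{-1/4}$. Its size hypothesis holds because $n^{k/4}\le\beta^{(1-\zeta)d/4}$. We obtain at least $e^{m\Theta(E)-o(m)}n^{-k/4}$ points of $U$ with $\|\tilde h(u)\|\le\sqrt k\,n^{-1/4}$.

By Lemma 5.2, the expected number of unstable points of this kind is at most $e^{m(\Theta(E)-c_\gamma)}C^kn^{-k/4}$, which is exponentially smaller. So with high probability, at least $e^{-\eta d}\beta^{d/4}n^{-k/4}$ of the points are stable.

It remains to find a maximum of $f$ near each such point $x_0=(0,u)$. Write
$$f/\tau=\tilde\Phi+(\Phi-\tilde\Phi)+\Psi+P/\tau+\Delta/\tau .$$
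At $x_0$, the gradients of $\Psi$ and $P$ vanish, and
$$\|\operatorname{grad}\tilde\Phi(x_0)\|=2\|\tilde h(u)\|/\sqrt m=o(\sqrt\epsilon).$$
Together with Lemma 5.1 and (3.2), this gives $\|\operatorname{grad}f(x_0)\|/\tau=o(\sqrt\epsilon)$.

Now consider the ball of radius $a\sqrt\epsilon$ around $x_0$, where $a$ is a small constant. On it, $\operatorname{Hess}\tilde\Phi\preceq(-\gamma+o(1))I$ and $\|\operatorname{Hess}P\|/\tau\lesssim a^2$. The other three terms have Hessians of norm $o(1)$. So if $a$ is small in terms of $\gamma$, then $\operatorname{Hess}f/\tau\preceq-\frac\gamma2I$ on the ball.

Claim 2.1 gives a strict local maximum of $f$ within $o(\sqrt\epsilon)$ of $x_0$. These maxima are spurious and pairwise at least $c_0/2$ apart. ∎

## 6 Local Maxima Away from the Equator

**Proof of Theorem 3.2.** Set $\kappa_j=0$ for $j>k$. Then
$$(\operatorname{grad}P)_j=4x_j(\kappa_jx_j^2-P),\qquad\operatorname{Hess}P=\big(12\operatorname{diag}(\kappa_jx_j^2)-4P\,I\big)\big|_{x^\perp}.$$
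On $G_0$, the gradient and Hessian of $f-P$ have norm at most $C_1\epsilon$ everywhere.

At a true component $\pm e_j$, we have $\operatorname{grad}P=0$ and $\operatorname{Hess}P=-4\kappa_jI$. By Claim 2.1, $f$ has exactly one critical point within a constant distance of $\pm e_j$. It is a local maximum at distance $O(\epsilon)$.

Now let $x$ be any local maximum of $f$. Then $\|\operatorname{grad}P(x)\|\le C_1\epsilon$ and $\operatorname{Hess}P(x)\preceq C_1\epsilon I$.

*Case 1: $P(x)\ge C_1\epsilon$.* Let $l$ maximize $\kappa_lx_l^2$. Since $P(x)>0$, we have $l\le k$. For $j\ne l$, the span of $e_l$ and $e_j$ contains a unit vector orthogonal to $x$. Testing the Hessian on this vector gives
$$12\kappa_jx_j^2\le4P+C_1\epsilon\le6P .$$
Hence $|(\operatorname{grad}P)_j|\ge2P|x_j|$ for all $j\ne l$, and so
$$\|x-x_le_l\|\le\frac{C_1\epsilon}{2P}\le\frac12 .$$
This implies $P\ge9\kappa/16$. Substituting back gives $\|x-x_le_l\|\lesssim\epsilon$, so $x$ is one of the maxima found above.

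*Case 2: $P(x)<C_1\epsilon$.* Then $z_j^2\le1/2$ for each source $j$. The tangent vector $e_j-z_jx$ has norm at most one, and its $j$-th coordinate is at least $1/2$. Testing the Hessian on it gives $3\kappa_jz_j^2\le4P+C_1\epsilon\le5C_1\epsilon$. ∎

## 7 Conclusion

The sample kurtosis with $k$ sources in $d$ dimensions loses its last spurious maximum at $(9/e^2)^{(1+o(1))d/k}$ samples, up to a polynomial factor. The threshold balances the number of local maxima of the noise against the probability that one of them is balanced in every source direction.

Three questions remain open. We expect the factor $d^3$ to be necessary for all $k$. We also expect the restriction $n\ge d^{20}$, which comes from the Gaussian approximation, to be an artifact of the proof. Finally, contrasts such as $\log\cosh$ lead to mixed spin glasses, and a sharp threshold for them would require the typical number of local maxima in those models.

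## A Toolbox

**Proof of Lemma 3.1.** By [HMO97], independent symmetric variables $X_i$ with log-convex tails satisfy, for $q\ge2$,
$$\Big\|\sum_iX_i\Big\|_{L^q}\lesssim\Big(\sum_i\mathbb E|X_i|^q\Big)^{1/q}+\Big(q\sum_i\mathbb EX_i^2\Big)^{1/2}.$$
For a fixed unit vector $x$, the variable $\langle x,y\rangle^\ell$ has tail at most $2\exp(-ct^{2/\ell})$. By symmetrization and comparison with symmetric Weibull variables, for $q\ge4$,
$$\Big\|\sum_i\big(\langle x,y_i\rangle^\ell-\mathbb E\langle x,y\rangle^\ell\big)\Big\|_{L^q}\lesssim n^{1/q}q^{\ell/2}+\sqrt{nq}\lesssim q^{\ell/2}+\sqrt{nq}.$$
The last step follows by treating $n\le e^q$ and $n>e^q$ separately.

The norm of a form of degree $\ell$ is at most twice its maximum absolute value on a suitable net of size $C^d$. Taking $q=C'd$, Markov's inequality and a union bound give (3.1). The bound on $\max_i\|g_i\|^2$ follows from the $\chi^2$ tail and a union bound. ∎

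**Proof of Lemma 4.4.** Regularity and $n\ge m^3$ give
$$\|w\|_2^2=\frac{12+o(1)}m,\qquad\|w\|_3^3\lesssim n^{-1/2}m^{-3/2},\qquad\|w\|_\infty\le\|w\|_3\lesssim\frac1m .$$

*The mean.* Replace the matrices $b_ib_i^\top-I$, one at a time, by independent GOE matrices with the same first two moments. For a fixed non-real $z$, the third derivative of $W\mapsto\frac1{m-1}\operatorname{tr}(W-z)^{-1}$ in a direction $X$ is $O_z(\operatorname{tr}|X|^3/m)$. Both kinds of matrices have $\mathbb E\operatorname{tr}|X|^3\lesssim m^3$. So the expected Stieltjes transform changes in total by
$$O_z(m^2\|w\|_3^3)=O_z(\sqrt{m/n})=o(1).$$
The final matrix is GOE with off-diagonal variance $\|w\|_2^2$. By Wigner's theorem, the expected spectral distribution of $W/\sqrt{12}$ tends to $\sigma$.

*Concentration.* Chevet's inequality gives
$$\mathbb E\|\operatorname{diag}(w)B\|\le\|w\|_2+\|w\|_\infty\sqrt m\lesssim m^{-1/2}.$$
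This norm is $\|w\|_\infty$-Lipschitz in $B$. Hence the set $\mathcal K=\{B:\|\operatorname{diag}(w)B\|\le m^{-1/4}\}$ has probability at least $1-e^{-cm^{3/2}}$. For $B,B'\in\mathcal K$,
$$\|W(B)-W(B')\|_F\le2m^{-1/4}\|B-B'\|_F .$$

By the Hoffman-Wielandt inequality, the spectral average of a fixed bounded Lipschitz function is $O(m^{-3/4})$-Lipschitz on $\mathcal K$. Extend it to a bounded function of all $B$ with the same Lipschitz constant. Gaussian concentration shows that a deviation of any fixed size from the mean has probability at most $e^{-c'm^{3/2}}$, where $c'>0$ depends on the function and on that size.

Since $\sigma$ has a bounded density, finitely many piecewise linear test functions control the Kolmogorov distance to accuracy $\omega$. A union bound over them finishes the proof. ∎
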